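\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[mathscr]{euscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sstar}{\mathscr{S}^\star}

\title{\bf To lie in a subspace, by one perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pimentel-Alarc\'on's ``All of a kind'' theorem gives a counting condition under which incomplete data from a union of subspaces can \emph{fit} a single subspace only by \emph{lying} in it. We prove the theorem in about a page, by perturbing one linear relation.

The same argument identifies all the observation patterns that give this guarantee.
\end{abstract}

\section{Prologue}

When entries are missing, pieces of different subspaces can be glued into a subspace that explains the data and yet is false.

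\begin{example}\label{ex:first}
Take the lines spanned by $(1,2,4)$ and $(1,3,5)$. Observe a vector of the first in positions $\{1,2\}$ and a vector of the second in positions $\{1,3\}$. The line spanned by $(1,2,5)$ agrees with both observations. Now observe a nonzero vector of either true line in positions $\{2,3\}$. The ratio of its entries is $4/2$ or $5/3$, and never $5/2$, so the false line is exposed. $\blacksquare$
\end{example}

The third observation helps because it closes a cycle. The main theorem of \cite{P14} extends this test to subspaces of any dimension.

\section{Introduction}

Suppose the data come from $r$-dimensional subspaces of $\R^d$, and that each vector is observed in $r+1$ rows. Informally, the theorem says the following.

\begin{framed}
\noindent No false subspace can fit $d-r+1$ observations if every $n$ of them, for $1\le n\le d-r$, cover at least $n+r$ rows.
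\end{framed}

\subsection{The essence}

Each observation imposes one linear equation on a subspace that fits it. If an $r$-dimensional subspace satisfies $d-r+1$ such equations, there is a relation among them. The true subspaces are generic, so the relation survives when they are moved. The first-order term of this motion shows that the observations in a minimal relation come from one subspace, and also that they cover few rows. These two facts give the theorem.

\subsection{Organization of the document}

Earlier work is discussed in \S\ref{sec:preamble}. Notation and assumptions are in \S\ref{sec:setup} and \S\ref{sec:assumptions}, and the results are stated in \S\ref{sec:results}. The entire proof of the main theorem is \S\ref{sec:proof}. A supplement, \S\ref{sec:exact}, determines how far its converse can be pushed.

\section{Preamble}\label{sec:preamble}

The proof in \cite{P14} attaches a normal vector to each observation and studies the minimal dependences among these vectors. We borrow this starting point. That proof then has two main stages.

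The first stage shows that the normals are independent exactly when a counting condition holds \cite[Lemmas 6 and 7]{P14}. It uses a long analysis of block matrices and cofactors, which was shortened for a single subspace in \cite{PBN15}. For a single subspace the statement also follows from the work of Sturmfels and Zelevinsky on matching fields and charts of the Grassmannian \cite{SZ93}, as Tsakiris explains in \cite[\S2]{T20}. An affine counterpart is contained in Whiteley's theorem on liftings of generic pictures \cite{W89}.

The second stage shows that a minimal dependence cannot mix subspaces \cite[Lemma 8]{P14}. It is argued there informally, on the grounds that generic subspaces are unrelated. Example~\ref{ex:mixed} below shows that more must be said. Related results on certifying completions and clusterings appear in \cite{PN16a,PN16b}; we have not compared their proofs with ours in detail.

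Here one computation replaces both stages. It needs no prior independence theorem, no matching theorem and no induction. The device behind it is classical: at a point of maximal rank, the derivative of a family of matrices sends the kernel into the image. This is used by Flanders \cite{F62}, and it is close to the use of equilibrium stresses at generic points in rigidity theory \cite{C05}. Our contribution is to apply it to the bases of all the subspaces at once, so that one identity yields both conclusions.

\section{Setup}\label{sec:setup}

Let $1\le r<d$, and let $\Sstar=\{S^\star_1,\dots,S^\star_K\}$ consist of $r$-dimensional subspaces of $\R^d$. Choose a $d\times r$ basis $U_k$ of each $S^\star_k$, and form the $d\times rK$ matrix
\[
U=[\,U_1\mid\cdots\mid U_K\,].
\]

A \emph{pattern} $\Omega$ is a list $\omega_1,\dots,\omega_N$ of subsets of $\{1,\dots,d\}$, with repetitions allowed. Each index $i$ has a \emph{label} $k_i\in\{1,\dots,K\}$: the $i$th vector comes from $S^\star_{k_i}$ and is observed in the rows $\omega_i$. A set of rows used as a subscript restricts a vector, matrix or subspace to those rows. For $I\subseteq\{1,\dots,N\}$ put
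\[
J(I)=\bigcup_{i\in I}\omega_i,\qquad m(I)=|J(I)|,\qquad n(I)=|I|.
\]
We write $J,m,n$ when $I$ is clear. An $r$-dimensional subspace $S$ is \emph{non-degenerate} if $\dim S_\upsilon=r$ for every set $\upsilon$ of $r$ rows.

\begin{definition}[To fit]
An $r$-dimensional subspace $S$ \emph{fits} $I$ if $S_{\omega_i}=(S^\star_{k_i})_{\omega_i}$ for all $i\in I$. It \emph{fits} $\Omega$ if it fits $\{1,\dots,N\}$.
\end{definition}

For non-degenerate $S^\star_k$ this is the notion of \cite{P14}: every vector of $S^\star_{k_i}$ agrees on $\omega_i$ with some vector of $S$.

\section{Assumptions}\label{sec:assumptions}

\begin{description}
\item[A1.] Every $\omega_i$ has $r+1$ elements, as in \cite{P14}.
\item[A2.] $U$ is \emph{generic}: a polynomial with integer coefficients that vanishes at $U$ vanishes identically.
\end{description}

There are countably many nonzero integer polynomials, and each vanishes on a null set. So a Gaussian matrix is almost surely generic. Its blocks span independent, uniformly distributed subspaces. Hence almost every $\Sstar$ has bases satisfying A2.

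By A2, every square submatrix of $U$ is invertible. In particular each $S^\star_k$ is non-degenerate.

It is also assumed in \cite{P14} that $\Omega$ covers all rows and that some non-degenerate subspace fits it. We need neither assumption. The examples we give for the converse satisfy both.

\section{Results}\label{sec:results}

Everything below is proved under A1 and A2, and so holds for almost every $\Sstar$. The main result is Theorem 1 of \cite{P14}.

\begin{framed}
\begin{theorem}[All of a kind]\label{thm:main}
Let an $r$-dimensional subspace $S$ fit $\Omega$. Assume that some set $\breve I$ of $d-r+1$ indices satisfies
\begin{equation}\label{eq:count}
m(I)\ge n(I)+r\qquad\text{for all nonempty } I\subsetneq\breve I.
\end{equation}
Then all $N$ labels have a common value $k$, we have $S=S^\star_k$, and no other $r$-dimensional subspace fits $\Omega$.

Conversely, without such an $\breve I$ each conclusion can fail: the labels may differ, infinitely many $r$-dimensional subspaces may fit, and a unique fitting subspace may fail to belong to $\Sstar$.
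\end{theorem}
\end{framed}

The converse says that failures are possible. The discussion in \cite{P14} suggests more, namely that they occur for \emph{every} pattern without an $\breve I$. That stronger reading is false (Example~\ref{ex:k23}), and the next theorem gives its correct form.

Call a nonempty set of indices \emph{critical} if it satisfies $m<n+r$ and no nonempty proper subset does. Call a set \emph{sparse} if it contains no critical set. Since $m\le d$, the hypothesis of Theorem~\ref{thm:main} asks for a critical set of size $d-r+1$.

\begin{framed}
\begin{theorem}[Every pattern]\label{thm:exact}
Let $\Omega$ and the labels be arbitrary.
\begin{itemize}
\item[(a)] Some $r$-dimensional subspace fits $\Omega$ iff the labels are constant on each critical set. In that case a non-degenerate one fits.
\item[(b)] A fitting subspace, if there is one, is unique when there is a sparse set of size $d-r$. Otherwise it is one of infinitely many.
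\item[(c)] A member of $\Sstar$ fits $\Omega$ iff all the labels are equal.
\end{itemize}
\end{theorem}
\end{framed}

Part (b) recovers the uniqueness theorem \cite[Theorem 2]{P14}.

\section{All of a kind}\label{sec:proof}

\subsection{One at a time}

For any $d\times rK$ matrix $W=[\,W_1\mid\cdots\mid W_K\,]$, define the row vector $a_i(W)$ by
\[
a_i(W)\,u=\det\big[\,(W_{k_i})_{\omega_i}\mid u_{\omega_i}\,\big],\qquad u\in\R^d.
\]
Its entries are integer polynomials in $W$, it is zero outside $\omega_i$, and $a_i(W)W_{k_i}=0$. We call $a_i:=a_i(U)$ the $i$th \emph{normal}. Since $(U_{k_i})_{\omega_i}$ has rank $r$, the normal is nonzero and
\begin{equation}\label{eq:normal}
a_iu=0\iff u_{\omega_i}\in(S^\star_{k_i})_{\omega_i}.
\end{equation}
So $a_i$ annihilates every subspace that fits $\{i\}$. Moreover,
\begin{equation}\label{eq:other}
a_i\text{ annihilates }S^\star_k\iff k=k_i,
\end{equation}
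because for $k\ne k_i$ the entries of $a_iU_k$ are, up to sign, minors of $U$.

\subsection{Several at once}

Call $I$ a \emph{circuit} if the normals $(a_i)_{i\in I}$ are minimally linearly dependent. They then have rank $n-1$. Up to scale they satisfy just one relation, and it has no zero coefficient.

\begin{framed}
\begin{lemma}[Circuits]\label{lem:circuit}
If an $r$-dimensional subspace $S$ fits a circuit $I$, then the labels are constant on $I$, and $m<n+r$.
\end{lemma}
\end{framed}

\begin{proof}
\emph{The relation persists.} Let $A(W)$ be the $n\times d$ matrix with rows $a_i(W)$, $i\in I$. Choose $n-1$ columns that are independent at $W=U$. Let $\beta_i(W)$ be the signed minor of these columns that omits row $i$, and put $b_i(W)=\beta_i(W)a_i(W)$. By Laplace expansion, each entry of $\sum_i b_i(W)$ is the determinant of $n$ columns of $A(W)$. It vanishes at $U$, so by A2
\begin{equation}\label{eq:relation}
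\sum_{i\in I}b_i(W)=0\qquad\text{for every }W.
\end{equation}
The $\beta_i(U)$ are not all zero, so they are the coefficients of the relation of the circuit. Hence every linear relation among the $b_i(U)$ has all its coefficients equal.

\emph{Perturb it.} Let $u\in Z:=\ker A(U)$. By \eqref{eq:normal}, for each $i\in I$ there is a vector $c_i\in\R^{rK}$, zero outside block $k_i$, such that $Uc_i$ agrees with $u$ on $\omega_i$. Take any $d\times rK$ matrix $V$ and put $W=U+tV$. Since $b_i(W)$ annihilates $W_{k_i}$ and is zero outside $\omega_i$,
\[
0=b_i(W)\,Wc_i=b_i(W)\,u+t\,b_i(W)\,Vc_i .
\]
Sum over $i$. The terms in $u$ cancel by \eqref{eq:relation}. Dividing by $t$ and letting $t\to0$ gives
\[
\sum_{i\in I}b_i(U)\,Vc_i=0 .
\]
Let the $\ell$th column of $V$ be arbitrary and the others zero. We obtain $\sum_i(c_i)_\ell\,b_i(U)=0$, so $(c_i)_\ell$ does not depend on $i$. This holds for every $\ell$. Thus all the $c_i$ equal one vector $c$, and $u_J=(Uc)_J$.

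\emph{Conclude.} Since $S$ fits $I$, there is a $u\in S\subseteq Z$ with $u_J\neq0$. Its vector $c$ is nonzero and is supported in block $k_i$ for every $i\in I$. So these labels have a common value $k$. Letting $u$ range over $Z$ now gives $Z_J\subseteq(S^\star_k)_J$. The matrix $A(U)$ has rank $n-1$ and is zero outside the columns $J$, so $m-(n-1)=\dim Z_J\le r$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The $d-r+1$ normals indexed by $\breve I$ annihilate $S$, so they are dependent, and $\breve I$ contains a circuit. By Lemma~\ref{lem:circuit} this circuit has a single label $k$ and satisfies $m<n+r$. By \eqref{eq:count} it is all of $\breve I$. Its normals therefore have rank $d-r$, and their common kernel has dimension $r$. This kernel contains both $S$ and $S^\star_k$, so $S=S^\star_k$. All $N$ normals annihilate $S$, so \eqref{eq:other} gives $k_i=k$ for every $i$. We have shown that any fitting subspace equals $S^\star_{k_1}$, which also proves uniqueness.

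For the converse take $r=1$, $U=[\,x\mid y\,]$, $N=2$ and the different labels $k_1=1$, $k_2=2$. In both cases below $N<d-r+1$, so there is no $\breve I$.
\begin{itemize}
\item For $d=4$ and $\Omega=(\{1,2\},\{3,4\})$, the line spanned by $(x_1,x_2,ty_3,ty_4)$ fits for every $t\ne0$.
\item For $d=3$ and $\Omega=(\{1,2\},\{1,3\})$, the only line that fits is spanned by $(1,\,x_2/x_1,\,y_3/y_1)$. By \eqref{eq:other} it is not in $\Sstar$.
\end{itemize}
Example~\ref{ex:windows} exhibits the same failures for every $r$.
\end{proof}

\section{Every pattern}\label{sec:exact}

\subsection{Independence}

\begin{corollary}\label{cor:indep}
Suppose an $r$-dimensional subspace $S$ fits $I$. Then the normals indexed by $I$ are independent iff $I$ is sparse. Consequently $I$ is a circuit iff it is critical.
\end{corollary}

\begin{proof}
If the normals are dependent, $I$ contains a circuit. This has $m<n+r$ by Lemma~\ref{lem:circuit}, so $I$ is not sparse. Conversely, take a nonempty subset of $I$ with $m<n+r$, covering the rows $J$. Its $n$ normals are supported in $J$ and annihilate $S_J$, which has dimension $r$. So they lie in a space of dimension $m-r<n$, and are dependent. The last claim follows by applying this to all subsets of $I$.
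\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
Part (c) follows from \eqref{eq:other}. If a subspace fits $\Omega$, each critical set is a circuit by Corollary~\ref{cor:indep}, and has constant labels by Lemma~\ref{lem:circuit}.

Assume now that the labels are constant on each critical set. Let $B$ be a sparse set of largest size, and let $Z$ be the common kernel of its normals. Each $i\notin B$ lies in a critical subset of $B\cup\{i\}$. Some $S^\star_k$ fits that subset, so it is a circuit. Thus $a_i$ is spanned by the normals of $B$, and all $N$ normals annihilate $Z$.

Fix a set $\upsilon$ of $r$ rows, and let $W=[\,U_1\mid\cdots\mid U_1\,]$. The vectors $a_i(W)$, $i\in B$, are the normals for the labelling with all labels equal to $1$. For that labelling $S^\star_1$ fits, so they are independent by Corollary~\ref{cor:indep}. They stay independent when the entries in $\upsilon$ are deleted, since no nonzero vector supported in $\upsilon$ annihilates $S^\star_1$. This independence is the nonvanishing of some minor, so by A2 it also holds with $U$ in place of $W$. Therefore $|B|\le d-r$ and $\dim Z=d-|B|$. Also, the equations of $Z$ can be solved with $u_\upsilon$ prescribed, so $\dim Z_\upsilon=r$.

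For each $\upsilon$, then, $\det[\,z_1\mid\cdots\mid z_r\,]_\upsilon$ is a nonzero polynomial on $Z^r$. So almost every $r$-tuple in $Z$ spans a non-degenerate $r$-dimensional subspace $S$. By \eqref{eq:normal} we have $S_{\omega_i}\subseteq(S^\star_{k_i})_{\omega_i}$ for all $i$. Both sides have dimension $r$, so $S$ fits $\Omega$. This proves (a).

Every fitting subspace lies in $Z$, so it equals $Z$ if $|B|=d-r$. If $|B|<d-r$, then $\dim Z>r$. Finitely many $r$-dimensional subspaces then account for only a null set of tuples, so infinitely many fit. This proves (b).
\end{proof}

\subsection{All you need}

\begin{corollary}\label{cor:exact}
Let $K\ge2$. The conclusions of Theorem~\ref{thm:main} hold for every labelling of $\Omega$ that admits a fitting subspace iff
\begin{itemize}
\item[(i)] there is a sparse set of size $d-r$, and
\item[(ii)] the indices cannot be split into two nonempty parts with each critical set inside one part.
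\end{itemize}
For $N=d-r+1$, this is equivalent to the existence of $\breve I$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:exact}(a), condition (ii) says that only constant labellings admit a fitting subspace. For these, some $S^\star_k$ fits, and by (b) it is the only one iff (i) holds.

Let $N=d-r+1$, assume (i) and (ii), and take constant labels. By (i) and Corollary~\ref{cor:indep} the normals have rank $N-1$. So there is exactly one circuit, and hence exactly one critical set. By (ii) it contains every index, so it serves as $\breve I$. The other direction is Theorem~\ref{thm:main}.
\end{proof}

\begin{example}\label{ex:windows}
The sets $\omega_i=\{i,\dots,i+r\}$, $1\le i\le d-r$, form a sparse family: in any subfamily, each set after the first adds a new row. For $d\ge r+2$, any nonconstant labelling therefore gives a unique fitting subspace, which is not in $\Sstar$. For $d\ge r+3$, delete $\omega_2$. All rows remain covered, and infinitely many subspaces fit. $\blacksquare$
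\end{example}

\begin{example}\label{ex:k23}
Let $d=r+4$ and $T=\{6,\dots,d\}$, which is empty if $r=1$. Take the six sets
\[
\{p,q\}\cup T,\qquad p\in\{1,2\},\quad q\in\{3,4,5\},
\]
and view them as the edges of the complete bipartite graph $K_{2,3}$. A nonempty set of edges touching $v$ vertices has $m=v+r-1$. So the critical sets are the cycles, and these are three $4$-cycles. None has size $d-r+1=5$, so there is no $\breve I$.

However, a spanning tree is a sparse set of size $4=d-r$. The three cycles cover all the edges, and any two share an edge. Thus (i) and (ii) hold, and all the conclusions of Theorem~\ref{thm:main} are guaranteed. $\blacksquare$
\end{example}

\section{Intuitively speaking}

The vector $c_i$ in Lemma~\ref{lem:circuit} is the explanation of $u$ offered by observation $i$. Its block names a subspace, and its entries name a vector in that subspace. The perturbation shows that all observations in a circuit offer the same explanation. Agreement of the blocks gives equal labels, and agreement of the entries gives the row count.

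The fitting subspace has only one job in the lemma, which is to supply a $u$ with a nonzero explanation. Genericity alone cannot do this.

\begin{example}\label{ex:mixed}
Let $r=1$, and observe three generic lines on the same set $\{1,2\}$. Their normals are pairwise independent vectors in a plane, so they form a circuit with three different labels. Here $Z_J=0$, and no line fits. $\blacksquare$
\end{example}

\section{Epilogue}

Both main theorems of \cite{P14} follow from Lemma~\ref{lem:circuit}. A critical set of size $d-r+1$ certifies a subspace by itself, and Corollary~\ref{cor:exact} shows when smaller overlapping ones do so together. Our proofs concern exact fits. A quantitative form of the lemma would be needed to certify subspaces that fit noisy data.

\end{document}
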